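# On the Gaussian Rate-Distortion-Perception Function under Symmetric Convex Distortions: A 3 dB Law and a Sharp Small-Ball Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the rate-distortion-perception function (RDPF) of a nondegenerate multivariate Gaussian source. The distortion is an even, coercive convex function of the error, such as an arbitrary norm, and the perception metric is an arbitrary divergence. Neither tensorization nor a Gaussian reconstruction is assumed. We first show that, for each positive Lagrange multiplier, the optimal test channel under perfect realism has a log-concave joint density. We deduce that the 3 dB bound of Blau and Michaeli, known for squared error, holds for all these distortions at once. Every test channel can be replaced by a perfectly realistic one, of no larger rate, whose error is no worse than $\sqrt2$ times the original error. Among symmetric sources of finite variance, only Gaussians have this property. Next, we determine the RDPF up to a factor $\sqrt e$ in the scale of the error. The formula involves only log-concave integrals, and for a peak constraint it is the small-ball function of the source. Its achievability rests on an explicit forward realization. Both constants are optimal, and the bounds hold at every rate and in every dimension. Lastly, for norm distortions, we quantify the loss of linear Gaussian realizations and extend the upper bounds to fully supported Gaussian measures on separable Banach spaces.

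## I. Introduction

Rate-distortion theory gives the smallest rate at which a source can be described within a prescribed distortion. Blau and Michaeli [1] added the requirement that the law of the reconstruction be close to that of the source, which leads to the rate-distortion-perception function (RDPF). Two facts guide much of the work on this function. It can be computed for Gaussian sources, and *perfect realism*, meaning equality of the two laws, costs at most 3 dB.

Both facts concern the mean squared error (MSE), although the subject arose from dissatisfaction with that criterion. Perceptual distortion models often pool transformed errors in an $\ell_p$ norm [2], and near-lossless coding bounds the largest error. For such criteria a correlated Gaussian source does not split into independent scalar problems, and the orthogonality principle behind the 3 dB bound is unavailable. We ask how much of the Gaussian theory survives.

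### A. Related Work

The scalar Gaussian RDPF under MSE and the squared Wasserstein-2 distance was found by Zhang *et al.* [3], and vector sources were treated by Qian *et al.* [4]. Our starting point is the work of Serra, Stavrou and Kountouris [5]. They pose the vector problem for a generic distortion and divergence, and solve it by alternating minimization under two restrictions: the pair of source and reconstruction is jointly Gaussian, and the constraints tensorize. As they note, the first restriction yields only an upper bound in general. More recently, Zou *et al.* [6] proved a worst-case property of Gaussian sources, again under MSE. See [7] for a survey.

The 3 dB bound [1, Theorem 2] holds for every source under MSE and is proved by posterior sampling. For a general norm, the same construction and the triangle inequality give a factor $2$ in the error, that is, 6 dB. This factor cannot be improved for general sources. An example is the uniform law on $[-1,1]$ at zero rate under peak error.

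Without a perception constraint, the closest result is due to Dereich, Fehringer, Matoussi and Scheutzow [8]; see also [9]. Let $\varphi(\varepsilon)=-\log\Pr(\|X\|\le\varepsilon)$ for a centered Gaussian element $X$ of a Banach space. Under regularity conditions on $\varphi$, they place the fixed-rate quantization error asymptotically between $\varphi^{-1}(R)$ and $2\varphi^{-1}(R/2)$. The upper bound loses a factor of two in both rate and error.

### B. Our Approach and Contributions

We remove both restrictions of [5] for even convex distortions, at the price of an absolute constant that we determine exactly.

- In Section III, we show that the optimal perfectly realistic test channel is log-concave (Theorem 1). We then prove the 3 dB law for all these distortions simultaneously (Theorem 2), and show that it singles out Gaussians among symmetric sources of finite variance (Proposition 1).
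- In Section IV, we determine the RDPF within a factor $\sqrt e$ in the error (Theorem 3 and Corollary 1) and give a forward realization (Theorem 4). For the peak error in any norm, the optimum lies between $\varphi^{-1}(R)$ and $\sqrt e\,\varphi^{-1}(R)$, at every rate and perception level.
- In Section V, we show that both constants are optimal. We also find that linear Gaussian realizations lose a factor of order $\sqrt{\log N}$ for the worst norm in dimension $N$, and we treat Gaussian processes.

These results confine the dependence on the perception level to a 3 dB window. They do not determine the RDPF inside that window.

Several ideas are borrowed. Fathi, Gozlan and Prod'homme [10] propagate convexity through the equations of entropic optimal transport, for a Gaussian kernel and non-Gaussian marginals. Theorem 1 exchanges these two roles. The realization uses the martingale associated with Föllmer's process [11], as in [12], and the device of completing a martingale to two Brownian motions, as in [13]. The constant $\sqrt e$ relies on the B-inequality of Cordero-Erausquin, Fradelizi and Maurey [14].

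### C. Notation

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an arbitrary norm. For a random vector, $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$, with the essential supremum when $p=\infty$. The standard Gaussian law on $\mathbb R^N$ and its density are both denoted by $\gamma$. Differential entropy is $h(\cdot)$, and $h_0=\frac N2\log(2\pi e)$. The identity matrix is $I_N$, and $\preceq$ is the semidefinite order. For a function $\rho$ and $c>0$, we set $\rho_c(z)=\rho(cz)$.

## II. Preliminaries on RDPF and Convex Distortions

### A. RDPF

A *test channel* is a conditional law of $\hat X$ given $X$, and its *rate* is $I(X;\hat X)$. It is *perfectly realistic* if $p_{\hat X}=p_X$. A *divergence* is any function $d(\cdot\|\cdot)$ with values in $[0,\infty]$ such that $d(p\|p)=0$.

**Definition 1** (RDPF). For a distortion $\rho$ and levels $D,P\ge0$,
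$$
R_\rho(D,P)=\inf\big\{I(X;\hat X):\ \mathbb E\rho(X-\hat X)\le D,\ d(p_X\|p_{\hat X})\le P\big\}.
$$
We write $R_\rho(D)$ when the perception constraint is dropped, and $R^{\rm pr}_\rho(D)$ when it is replaced by $p_{\hat X}=p_X$.

The RDPF is the optimal coding rate when unlimited common randomness is available [15].

### B. Convex Distortions

**Definition 2** (Admissible distortion). A function $\rho:\mathbb R^N\to[0,\infty]$ is *admissible* if it is even, convex, lower semicontinuous and finite near the origin, with $\rho(0)=0$ and $\rho(z)\to\infty$ as $|z|\to\infty$. The class of such functions is denoted by $\mathcal C$.

The class contains $\|z\|^p$ for every norm and every $1\le p<\infty$. It also contains the function equal to $0$ on $\{\|z\|\le\varepsilon\}$ and to $\infty$ elsewhere, which expresses a peak constraint. Every $\rho\in\mathcal C$ grows at least linearly, so $0<\int e^{-\rho}<\infty$.

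**Definition 3** (Comparison of errors). We write $Z'\le_{\mathcal C}Z$ if $\mathbb E\rho(Z')\le\mathbb E\rho(Z)$ for every $\rho\in\mathcal C$.

Unless stated otherwise, $X\sim\mathcal N(0,\Sigma)$ on $\mathbb R^N$ with $\Sigma\succ0$. A nonzero mean is removed by translation.

## III. RDPF under the Perfect Realism Regime

For $\rho\in\mathcal C$, consider the Lagrangian problem
$$
F(\rho)=\inf\big\{I(X;\hat X)+\mathbb E\rho(X-\hat X):\ p_{\hat X}=p_X\big\},\tag{1}
$$
with the multiplier absorbed into $\rho$. Under MSE the minimizer is jointly Gaussian. The next theorem shows what remains of this property.

**Theorem 1** (Log-concavity). *For every $\rho\in\mathcal C$, problem (1) has a unique minimizer. Its joint density is*
$$
\pi(x,y)=\exp\{-V(x)-V(y)-\rho(x-y)\},\tag{2}
$$
*where $V:\mathbb R^N\to\mathbb R$ is even, and both $V$ and $\frac12x^T\Sigma^{-1}x-V(x)$ are convex. In particular, $\pi$ is log-concave.*

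*Proof:* See Appendix B. ∎

The convexity of $V$ lets us turn (2) into a converse bound for *all* test channels. This gives our first main result.

**Theorem 2** (3 dB law). *Let $Y$ be the output of any test channel of finite rate for the Gaussian source $X$. Then there is a perfectly realistic test channel with*
$$
I(X;\hat X)\le I(X;Y),\qquad X-\hat X\ \le_{\mathcal C}\ \sqrt2\,(X-Y).\tag{3}
$$

*Proof:* See Appendix C. ∎

A single channel in (3) serves every admissible distortion. Taking $\rho=|\cdot|^2$ recovers the factor $2$ in MSE.

**Remark 1** (Posterior sampling). The construction of [1] cannot prove Theorem 2. Let $N=1$, let $X$ and $\hat X$ be conditionally i.i.d. given a message $M$, and suppose $|X-\hat X|\le\varepsilon$. The conditional law is then supported on an interval of length $\varepsilon$, so $I(X;M)\ge h(X)-\log\varepsilon$. A uniform quantizer attains peak error $\varepsilon/2$ with entropy $h(X)-\log\varepsilon+o(1)$. At high rate, posterior sampling from a message therefore loses the full factor $2$.

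**Proposition 1** (Characterization). *Let $X$ be any source with $\mathbb E|X|^2<\infty$ such that $X$ and $-X$ have the same law. If the conclusion of Theorem 2 holds for $Y=0$, then $X$ is Gaussian, possibly degenerate.*

*Proof:* See Appendix C. ∎

**Remark 2** (Mixtures). Suppose $X$ is a nondegenerate Gaussian given a finite label $T$. Then (3) holds with the rate increased by at most $I(X;T)$. Indeed, take $T-X-Y$ to be a Markov chain and apply Theorem 2 for each label. This gives $I(X;\hat X)\le I(X;T)+I(X;Y|T)\le I(X;T)+I(X;Y)$.

## IV. Computation and Realization of the RDPF

### A. A Small-Ball Formula

Define
$$
\Phi(\rho)=-\log\mathbb Ee^{-\rho(X)},\qquad
L_\rho(D)=\inf\{D_{\rm KL}(p_Z\|p_X):\ \mathbb E\rho(Z)\le D\}.
$$
Neither quantity involves a test channel. By the Gibbs variational principle,
$$
\Phi(\rho)=\min_{p_Z}\big\{D_{\rm KL}(p_Z\|p_X)+\mathbb E\rho(Z)\big\},\tag{4}
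$$
and the minimizer is proportional to $e^{-\rho}p_X$.

**Theorem 3** (Achievable errors). *Let $0\le R<\infty$.*

1. *For every test channel with $I(X;Y)\le R$, there is a $Z$ with $D_{\rm KL}(p_Z\|p_X)\le R$ and $Z\le_{\mathcal C}X-Y$.*
2. *For every $Z$ with $D_{\rm KL}(p_Z\|p_X)\le R$, there is a perfectly realistic test channel with $I(X;\hat X)\le R$ and $X-\hat X\le_{\mathcal C}\sqrt e\,Z$.*

*Proof:* See Appendix E. ∎

For a norm and $1\le p\le\infty$, let $\mathcal D_p(R,P)$ be the infimum of $\|X-\hat X\|_{L^p}$ over test channels with rate at most $R$ and divergence at most $P$. Define $\mathcal D_p(R)$ and $\mathcal D_p^{\rm pr}(R)$ as in Definition 1, and put
$$
\delta_p(R)=\inf\{\|Z\|_{L^p}:\ D_{\rm KL}(p_Z\|p_X)\le R\}.
$$
By (4), $\delta_\infty(R)=\varphi^{-1}(R):=\inf\{\varepsilon>0:\varphi(\varepsilon)\le R\}$.

**Corollary 1** (Gaussian RDPF). *For every $\rho\in\mathcal C$, every divergence and all $D,P\ge0$,*
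$$
L_\rho(D)\le R_\rho(D)\le R_\rho(D,P)\le R^{\rm pr}_\rho(D)\le\min\big\{R_{\rho_{\sqrt2}}(D),\,L_{\rho_{\sqrt e}}(D)\big\}.\tag{5}
$$
*For every norm, every $1\le p\le\infty$ and all $R,P\ge0$,*
$$
\delta_p(R)\le\mathcal D_p(R)\le\mathcal D_p(R,P)\le\mathcal D^{\rm pr}_p(R)\le\min\big\{\sqrt2\,\mathcal D_p(R),\ \sqrt e\,\delta_p(R)\big\}.\tag{6}
$$

*Proof:* In each chain, the two middle inequalities follow from inclusion of the feasible sets. The outer ones follow from Theorems 2 and 3. For (6), note that $Z'\le_{\mathcal C}Z$ implies $\|Z'\|_{L^p}\le\|Z\|_{L^p}$. ∎

**Remark 3** (Evaluation). For $s>0$, let $D_s$ be the mean of $\rho$ under the law proportional to $e^{-s\rho}p_X$. By (4),
$$
L_\rho(D_s)=\Phi(s\rho)-sD_s .
$$
Each such point requires only the integration and sampling of one log-concave function with known mode. This is the setting of the randomized polynomial-time algorithms of [16].

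### B. A Forward Realization

Replacing $X$ by $\Sigma^{-1/2}X$ and $\rho$ by $\rho(\Sigma^{1/2}\cdot)$, we may assume $\Sigma=I_N$. Fix $\rho\in\mathcal C$. For $0\le t<1$, set
$$
H(t,y)=\int e^{-\rho(y+\sqrt{1-t}\,u)}\gamma(u)\,du,\qquad v=\nabla_y\log H,
$$
$$
\Gamma=I_N+(1-t)\nabla_y^2\log H,\qquad S=(2I_N-\Gamma^2)^{1/2}.
$$
The law in $z$ proportional to $\exp\{-\rho(z)-|z-y|^2/(2(1-t))\}$ has mean $y+(1-t)v$ and covariance $(1-t)\Gamma$. We verify in Appendix D that $0\preceq\Gamma\preceq I_N$.

> **Algorithm 1** (Forward test channel)
>
> **Input:** a source value $x$.
>
> 1. Draw a Brownian bridge $W$ on $[0,1]$ from $0$ to $x$, and an independent standard Brownian motion $W'$.
> 2. With $Z_0=0$ and coefficients evaluated at $(t,Z_t)$, solve
> $$dZ_t=v\,dt+\tfrac1{\sqrt2}\,(\Gamma\,dW_t+S\,dW'_t).\tag{7}$$
>
> **Output:** $\hat X=x-\sqrt2\,Z_1$, where $Z_1=\lim_{t\uparrow1}Z_t$.

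**Theorem 4** (Realization). *Let $X\sim\gamma$ and $\rho\in\mathcal C$, and let $\nu$ be the law proportional to $e^{-\rho}\gamma$. Algorithm 1 defines a perfectly realistic test channel with $Z_1\sim\nu$ and*
$$
I(X;\hat X)\le D_{\rm KL}(\nu\|\gamma)+\frac{1-\log2}{2}\big(N-\mathbb E|Z_1|^2\big).\tag{8}
$$

*Proof:* See Appendix D. ∎

**Remark 4.** With $A_t=I_N-\Gamma(t,Z_t)^2$, the proof gives
$$
X=\int_0^1dW_t,\qquad \hat X=\int_0^1A_t\,dW_t-\int_0^1(I_N-A_t^2)^{1/2}\,dW_t'.
$$
The linear realization of [5] is thus applied to each increment of the source, with a matrix that adapts to the past.

## V. Examples and Applications

### A. Optimality of the Constants

At $R=0$ the reconstruction is independent of the source. Hence, for every norm and $p<\infty$,
$$
\delta_p(0)=\mathcal D_p(0)=\|X\|_{L^p},\qquad\mathcal D_p^{\rm pr}(0)=\sqrt2\,\|X\|_{L^p}.
$$
The lower bound in (6) and the constant $\sqrt2$ are therefore attained.

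Now let $\Sigma=I_N$ and let $K$ be the unit ball of any norm. A test channel with peak error $\varepsilon$ has rate at least $h_0-\log\operatorname{vol}(\varepsilon K)$. Since $\gamma(0)=e^{N/2-h_0}$,
$$
\varphi(\varepsilon)=h_0-\log\operatorname{vol}(\sqrt e\,\varepsilon K)+o(1),\qquad\varepsilon\to0.
$$
Together with (6), this gives $\mathcal D_\infty(R,P)/\delta_\infty(R)\to\sqrt e$ as $R\to\infty$. So $\sqrt e$ is optimal for every norm and every perception level.

### B. The Loss of Linear Gaussian Realizations

Jointly Gaussian test channels cannot give (6) with any absolute constant. Theorem 1, combined with a recent comparison inequality [17], identifies their worst-case loss.

**Proposition 2.** *There are absolute constants $c,C>0$ such that the following hold for $N\ge2$.*

1. *For every norm and $R\ge0$, some jointly Gaussian, perfectly realistic test channel of rate at most $R$ has $\mathbb E\|X-\hat X\|\le C\sqrt{\log N}\,\mathcal D_1(R)$.*
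2. *For $\Sigma=I_N$ and the maximum norm, $\mathcal D^{\rm pr}_1(N)\le\sqrt e$. Every jointly Gaussian test channel of rate at most $N$ has $\mathbb E\|X-\hat X\|\ge c\sqrt{\log N}$.*

*Proof:* See Appendix F. ∎

### C. Gaussian Processes

**Corollary 2.** *Let $X$ be a centered Gaussian element with full support in a separable Banach space. Then both upper bounds in (6) hold for $1\le p\le\infty$, and*
$$
\varphi^{-1}(R)\le\mathcal D_\infty(R,P)\le\sqrt e\,\varphi^{-1}(R)\qquad(R>0,\ P\ge0).
$$
*Moreover, for each $\varepsilon>0$ there is a deterministic quantizer with error at most $\sqrt e\,\varepsilon$ almost surely and output entropy at most $\varphi(\varepsilon)+\log(1+\varphi(\varepsilon))+4$.*

*Proof:* See Appendix G. ∎

**Example 1.** For Brownian motion on $[0,1]$ in the supremum norm, $\varphi(\varepsilon)\sim\pi^2/(8\varepsilon^2)$. The optimal entropy-coding and fixed-rate errors are both asymptotic to $\kappa/\sqrt R$, for one constant $\kappa$ [18]. The bounds of [8] give $\pi/\sqrt8\le\kappa\le\pi$. Corollary 2 gives $\kappa\le\pi\sqrt{e/8}<1.84$.

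## Appendix A: Useful Results on Convexity

The class $\mathcal C$ is closed under positive combinations and invertible linear changes of variable. We therefore take the Gaussian source to be $X\sim\gamma$ in Appendices A–F.

We use Prékopa's theorem [19], which says that marginals of log-concave functions are log-concave. In particular, suppose $f$ and $g$ are even and log-concave, with $f$ bounded and $g$ integrable. Then $f*g$ is even and log-concave, and so is largest at the origin. This is a form of Anderson's inequality [20].

**Lemma 1.** *Let $\rho\in\mathcal C$. Let $w$ be positive, bounded, even and log-concave, with $\int we^{-\rho}=1$ and $\mathbb E\log w(X)>-\infty$. Then every test channel satisfies*
$$
I(X;Y)+\mathbb E\rho(X-Y)\ge h_0+\mathbb E\log w(X).
$$

*Proof:* Assume the left side is finite. For every $y$,
$$
\int w(x)e^{-\rho(x-y)}dx\le\int we^{-\rho}=1 .
$$
Thus $G(x,y)=w(x)e^{-\rho(x-y)}/\gamma(x)$ has mean at most one under $p_X\otimes p_Y$. By Jensen's inequality, $I(X;Y)\ge\mathbb E\log G(X,Y)$, which is the claim. ∎

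The next lemma passes from Lagrangian bounds to simultaneous ones.

**Lemma 2.** *Let $\mathcal M$ be a convex set of laws on a Euclidean space, and let $\xi$ be a linear map from that space to $\mathbb R^N$. Let $J:\mathcal M\to[0,\infty]$ be convex, attain the value $0$, and have weakly compact sublevel sets. Suppose that $0\le R<\infty$ and a random vector $Z$ satisfy*
$$
\inf_{\mu\in\mathcal M}\{J(\mu)+\mathbb E_\mu\rho(\xi)\}\le R+\mathbb E\rho(Z)\qquad\text{for all }\rho\in\mathcal C.\tag{9}
$$
*Then there is a $\mu\in\mathcal M$ with $J(\mu)\le R$ under which $\xi\le_{\mathcal C}Z$.*

*Proof:* Take $\rho^1,\dots,\rho^m\in\mathcal C$ with $\mathbb E\rho^j(Z)<\infty$. Let $\mathcal S\subset[0,\infty)^{m+1}$ consist of the points $(r_0,\dots,r_m)$ for which some $\mu$ has $J(\mu)\le r_0$ and $\mathbb E_\mu\rho^j(\xi)\le r_j$ for all $j\ge1$.

This set is convex and upward closed. It is nonempty by (9) applied to $\sum_j\rho^j$. It is closed because the sublevel sets of $J$ are compact and each map $\mu\mapsto\mathbb E_\mu\rho^j(\xi)$ is lower semicontinuous.

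Suppose that $u=(R,\mathbb E\rho^1(Z),\dots,\mathbb E\rho^m(Z))$ is not in $\mathcal S$. Then some vector $\lambda$ satisfies $\inf_{r\in\mathcal S}\langle\lambda,r\rangle>\langle\lambda,u\rangle$. Its entries are nonnegative because $\mathcal S$ is upward closed. Since $\mathcal S$ lies in the nonnegative orthant, a small increase of every entry preserves the strict inequality. We may therefore assume that all entries are positive and $\lambda_0=1$. This contradicts (9) for $\rho=\sum_{j\ge1}\lambda_j\rho^j$.

Hence any finitely many of the closed constraints $\mathbb E_\mu\rho(\xi)\le\mathbb E\rho(Z)$ can be met in the nonempty compact set $\{J\le R\}$. By compactness, all can be met together. ∎

We apply Lemma 2 in two settings:

- $\mathcal M$ is the set of all laws on $\mathbb R^N$, and $J=D_{\rm KL}(\cdot\|\gamma)$.
- $\mathcal M$ is the set $\Pi$ of couplings of $\gamma$ with itself, and $J=D_{\rm KL}(\cdot\|\gamma\otimes\gamma)$ is the mutual information.

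The hypotheses on $J$ are standard properties of relative entropy.

The last lemma is the functional form of the B-inequality [14]. We recall a proof.

**Lemma 3.** *For $\rho\in\mathcal C$, the function $\phi(t)=\Phi(\rho_{e^t})$ is convex, and $\phi'(0)=N-\int|z|^2d\nu$, where $\nu$ is the law proportional to $e^{-\rho}\gamma$.*

*Proof:* A change of variables gives
$$
\phi(t)=Nt+\tfrac N2\log 2\pi-\log\int e^{-\rho(z)-e^{-2t}|z|^2/2}dz .
$$
Let $\zeta$ have density proportional to $e^{-\rho(e^tz)}\gamma(z)$. Differentiating under the integral,
$$
\phi'(t)=N-\mathbb E|\zeta|^2,\qquad\phi''(t)=2\,\mathbb E|\zeta|^2-\operatorname{Var}|\zeta|^2 .
$$
Caffarelli's theorem [21] states that the quadratic optimal transport map $T$ from $\gamma$ to a law with log-concave density relative to $\gamma$ is $1$-Lipschitz. For the law of $\zeta$, this map is odd by uniqueness. Even functions have no first-order Hermite component, so they satisfy the Gaussian Poincaré inequality with constant $1/2$. Applying it to $|T|^2$,
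$$
\operatorname{Var}|\zeta|^2\le\tfrac12\int\big|\nabla|T|^2\big|^2d\gamma\le2\,\mathbb E|\zeta|^2.\qquad∎
$$

## Appendix B: Proof of Theorem 1

Put $q(x)=|x|^2/2$ and $k=e^{-\rho}$. Let $\mathcal V$ be the set of even functions $V$ with $V(0)=0$ such that $V$ and $q-V$ are convex. Its members satisfy $0\le V\le q$, so by convexity they are uniformly Lipschitz on each bounded set. By the Arzelà–Ascoli theorem, $\mathcal V$ is a nonempty compact convex subset of $C(\mathbb R^N)$ under locally uniform convergence.

For $V\in\mathcal V$, define
$$
g_V=e^{-V}*k,\qquad \mathcal TV=q+\log g_V-\log g_V(0).
$$
The function $g_V$ is finite, positive, even and log-concave. Hence $\mathcal TV$ is even and vanishes at $0$, and $q-\mathcal TV$ is convex. Moreover,
$$
e^{q(x)}g_V(x)=\int\exp\big\{(q-V)(x-z)+\langle x,z\rangle-q(z)\big\}\,k(z)\,dz .
$$
For each $z$, the exponent is convex in $x$. By Hölder's inequality the integral is log-convex, so $\mathcal TV$ is convex. Thus $\mathcal T$ maps $\mathcal V$ into itself.

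If $V_n\to V$ in $\mathcal V$, then $g_{V_n}\to g_V$ pointwise by dominated convergence. Pointwise convergence in $\mathcal V$ is locally uniform, so $\mathcal T$ is continuous. The Schauder–Tychonoff theorem gives a fixed point, which satisfies
$$
e^{-V}\,(e^{-V}*k)=g_V(0)\,e^{-q}.\tag{10}
$$
After a constant is added to $V$, the function $\pi$ in (2) is therefore a probability density with both marginals equal to $\gamma$.

Since $\pi$ is log-concave, it has finite entropy. Since $V$ grows at most quadratically, $\pi$ also has finite rate and distortion. For any $\mu\in\Pi$ of finite rate and distortion, expanding the logarithm gives
$$
I_\mu(X;\hat X)+\mathbb E_\mu\rho(X-\hat X)=D_{\rm KL}(\mu\|\pi)+2h_0-2\,\mathbb EV(X).
$$
Hence $\pi$ is the unique minimizer, and
$$
F(\rho)=2h_0-2\,\mathbb EV(X).\tag{11}
$$
This proves the theorem. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

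*Proof of Theorem 2.* Fix $\rho\in\mathcal C$, and let $V$ be given by Theorem 1 for the distortion $\rho_{1/\sqrt2}$.

We first check that $e^{-V}$ is integrable. Otherwise the even convex function $V$ has an unbounded sublevel set, and is therefore bounded on a line through the origin. It is then constant on each parallel line. The same would hold for the left side of (10), which is impossible.

Define
$$
w(z)=\int\exp\Big\{-V\Big(\frac{u+z}{\sqrt2}\Big)-V\Big(\frac{u-z}{\sqrt2}\Big)\Big\}\,du .
$$
This function is positive and even. It is bounded because $e^{-V}$ is bounded and integrable. It is log-concave by Prékopa's theorem and the convexity of $V$. The orthogonal substitution $x=(u+z)/\sqrt2$, $y=(u-z)/\sqrt2$ in $\iint\pi=1$ gives $\int we^{-\rho}=1$.

Let $U\sim\gamma$ be independent of $X$. Writing $w(z)$ as an expectation over $U$ and applying Jensen's inequality,
$$
\log w(z)\ge h_0-\mathbb E\Big[V\Big(\frac{U+z}{\sqrt2}\Big)+V\Big(\frac{U-z}{\sqrt2}\Big)\Big].
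$$
Both $(U+X)/\sqrt2$ and $(U-X)/\sqrt2$ have law $\gamma$. Hence $\mathbb E\log w(X)\ge h_0-2\,\mathbb EV(X)>-\infty$. Lemma 1 and (11) now yield
$$
I(X;Y)+\mathbb E\rho(X-Y)\ \ge\ 2h_0-2\,\mathbb EV(X)\ =\ F(\rho_{1/\sqrt2}).
$$
This holds for every $\rho\in\mathcal C$. Lemma 2 with $\mathcal M=\Pi$, $\xi(x,y)=(x-y)/\sqrt2$, $R=I(X;Y)$ and $Z=X-Y$ gives (3). ∎

*Proof of Proposition 1.* For $Y=0$, the reconstruction in (3) is an independent copy of $X$. Put $Z=(X-\hat X)/\sqrt2$. Then $Z\le_{\mathcal C}X$ and $\mathbb E|Z|^2=\mathbb E|X|^2$.

For $\theta\ne0$, both functions
$$
|\theta|^2|z|^2\pm(1-\cos\langle\theta,z\rangle)
$$
are admissible. It follows that $\mathbb E\cos\langle\theta,Z\rangle=\mathbb E\cos\langle\theta,X\rangle$. The characteristic function $\chi$ of $X$ is real, so this reads $\chi(\theta)=\chi(\theta/\sqrt2)^2$. Iterating,
$$
\chi(\theta)=\chi(2^{-n/2}\theta)^{2^n}\longrightarrow\exp\{-\tfrac12\mathbb E\langle\theta,X\rangle^2\}.\qquad∎
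$$

## Appendix D: Proof of Theorem 4

**Well-posedness.** The function $H$ is smooth and positive on $[0,1)\times\mathbb R^N$. It is log-concave in $y$ by Prékopa's theorem, so $\Gamma\preceq I_N$. Also $\Gamma\succeq0$, because $(1-t)\Gamma$ is a covariance matrix. Consequently $\Gamma$ and $S$ are smooth and bounded, and $v(t,\cdot)$ is $(1-t)^{-1}$-Lipschitz.

When the input has law $\gamma$, the processes $W,W'$ are independent standard Brownian motions and $X=W_1$. Equation (7) then has a unique strong solution on $[0,1)$.

**A change of Brownian motions.** Define
$$
\begin{pmatrix}dB\\dB'\end{pmatrix}
=\frac1{\sqrt2}\begin{pmatrix}\Gamma&S\\S&-\Gamma\end{pmatrix}
\begin{pmatrix}dW\\dW'\end{pmatrix}.\tag{12}
$$
The matrices $\Gamma$ and $S$ commute, and $\Gamma^2+S^2=2I_N$. The transformation in (12) is therefore orthogonal and equal to its own inverse. By Lévy's characterization, $B$ and $B'$ are independent standard Brownian motions on $[0,1]$.

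**The error.** Equation (7) reads $dZ_t=v(t,Z_t)\,dt+dB_t$, so the path of $Z$ is a function of $B$. By Girsanov's theorem, its law is Wiener measure reweighted by $e^{-\rho(\omega_1)}/H(0,0)$, where $\omega_1$ is the endpoint of the path. This is Föllmer's process [11]. In particular, $Z_1$ exists and has law $\nu$, and
$$
\mathbb E[Z_1\mid Z_s,\ s\le t]=Z_t+(1-t)\,v(t,Z_t).
$$
This martingale starts at $0$ by symmetry. By Itô's formula its differential is $\Gamma\,dB_t$. Hence $Z_1=\int_0^1\Gamma\,dB_t$.

**Realism.** Put $U=\int_0^1S\,dB'_t$. Inverting (12),
$$
X=\frac{U+Z_1}{\sqrt2},\qquad \hat X=\frac{U-Z_1}{\sqrt2}=\int_0^1\frac{S\,dB_t'-\Gamma\,dB_t}{\sqrt2}.\tag{13}
$$
The last integral is the endpoint of a continuous martingale with quadratic variation $tI_N$. Hence $\hat X\sim\gamma$.

**Rate.** Let $Q=\int_0^1\Gamma^2dt$ and $\Delta=N-\mathbb E|Z_1|^2$. Then $0\preceq Q\preceq I_N$, and Itô's isometry gives $\mathbb E\operatorname{Tr}(I_N-Q)=\Delta$.

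Conditionally on $B$, the vector $U$ is Gaussian with covariance $2I_N-Q$. Since $Z_1$ is a function of $B$, and $\log(2-\lambda)\ge(1-\lambda)\log2$ on $[0,1]$,
$$
h(U|Z_1)\ge h(U|B)=h_0+\tfrac12\,\mathbb E\log\det(2I_N-Q)\ge h_0+\tfrac{\log2}{2}\,\Delta .
$$
By (13), $(X,\hat X)$ is an orthogonal image of $(U,Z_1)$. Therefore
$$
I(X;\hat X)=2h_0-h(Z_1)-h(U|Z_1)\le h_0-h(Z_1)-\tfrac{\log2}{2}\,\Delta .
$$
Finally, $D_{\rm KL}(\nu\|\gamma)=h_0-h(Z_1)-\Delta/2$. Substitution gives (8). ∎

## Appendix E: Proof of Theorem 3

For part 1, Lemma 1 with $w=e^{\Phi(\rho)}\gamma$ gives
$$
\Phi(\rho)\le R+\mathbb E\rho(X-Y)\qquad\text{for all }\rho\in\mathcal C.
$$
By (4), Lemma 2 applies with $J=D_{\rm KL}(\cdot\|\gamma)$ and $\xi$ the identity. This proves the claim.

For part 2, fix $\rho\in\mathcal C$ and put $t_*=(1-\log2)/2$, so that $e^{t_*}=\sqrt{e/2}$. The channel of Theorem 4 has $(X-\hat X)/\sqrt2\sim\nu$. Using (8), then (4) and Lemma 3,
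$$
\begin{aligned}
F(\rho_{1/\sqrt2})&\le D_{\rm KL}(\nu\|\gamma)+\int\rho\,d\nu+t_*\Big(N-\int|z|^2d\nu\Big)\\
&=\phi(0)+t_*\phi'(0)\ \le\ \phi(t_*)\ =\ \Phi\big(\rho_{\sqrt{e/2}}\big).
\end{aligned}
$$
Replacing $\rho$ by $\rho_{\sqrt{2/e}}$ and using (4) again, we obtain
$$
F(\rho_{1/\sqrt e})\le\Phi(\rho)\le R+\mathbb E\rho(Z)\qquad\text{for all }\rho\in\mathcal C.
$$
Lemma 2 with $\mathcal M=\Pi$ and $\xi(x,y)=(x-y)/\sqrt e$ completes the proof. ∎

## Appendix F: Proof of Proposition 2

We use the lower bound in [17, Theorem 1.2], which combines work of Bizeul and Klartag with the third-moment bound of [22]. Let $Z$ be a centered log-concave vector in $\mathbb R^N$, $N\ge2$, with nonsingular covariance, and let $Z_G$ be the centered Gaussian with the same covariance. Then, for every norm and an absolute constant $C'$,
$$
\mathbb E\|Z_G\|\le C'\sqrt{\log N}\;\mathbb E\|Z\|.\tag{14}
$$

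*Part 1.* For $R=0$, take an independent copy of $X$. Let $R>0$. The infimum defining $\mathcal D_1^{\rm pr}$ is attained, by compactness of $\Pi$ and lower semicontinuity. This function of the rate is finite, positive and convex, and it tends to zero. It therefore has a subgradient $-1/s<0$ at $R$.

It follows that a minimizer at rate $R$ also solves (1) for $\rho=s\|\cdot\|$. By Theorem 1 it is log-concave, and so is its error. The Gaussian pair with the same covariance has the same marginals and at least the same joint entropy, so its rate is at most $R$. Now apply (14) and (6).

*Part 2.* We have $\varphi(1)<N$, so (6) gives $\mathcal D_1^{\rm pr}(N)\le\mathcal D_\infty^{\rm pr}(N)\le\sqrt e$.

For a jointly Gaussian channel of rate at most $N$, let $\sigma_i^2=\operatorname{Var}(X_i\mid\hat X,X_1,\dots,X_{i-1})$. Then $\sigma_i\le1$ and $\sum_i\log(1/\sigma_i)\le N$. At least $N/2$ indices therefore have $\sigma_i\ge e^{-2}$. With $g\sim\mathcal N(0,1)$, successive conditioning gives
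$$
\Pr\big(\max_i|X_i-\hat X_i|\le e^{-2}\sqrt{\log N}\big)\le\Pr\big(|g|\le\sqrt{\log N}\big)^{N/2}.
$$
The right side is below one for each $N$ and tends to zero. It is thus bounded away from one, which proves the claim. ∎

## Appendix G: Proof of Corollary 2

**Upper bounds.** In finite dimensions these follow from Theorems 2 and 3. Otherwise, choose linearly independent functionals $f_1,f_2,\dots$ in the dual unit ball with $\|x\|=\sup_j|f_j(x)|$. To do so, take a dense sequence $(x_j)$ in which each term recurs infinitely often. Pick $f_j$ in the nonempty open set $\{f:\|f\|<1,\ f(x_j)>\|x_j\|-1/j\}$, outside the span of its predecessors.

Let $T_n=(f_1,\dots,f_n)$, and give $\mathbb R^n$ the maximum norm. By full support, $T_nX$ is nondegenerate. Consider either of two situations:

- $I(X;Y)\le R$, with $b=\sqrt2\,\|X-Y\|_{L^p}$.
- $D_{\rm KL}(p_Z\|p_X)\le R$, with $b=\sqrt e\,\|Z\|_{L^p}$.

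By data processing and Theorem 2 or 3, there is a self-coupling of $T_nX$ with rate at most $R$ and $L^p$ error at most $b$. Lift its two components independently through the conditional law of $X$ given $T_nX$. This gives a self-coupling $\pi_n$ of $X$ with rate at most $R$ and
$$
\|T_m(X-\hat X)\|_{L^p(\pi_n)}\le b\qquad(m\le n).
$$
The marginals are fixed, so a subsequence converges weakly. The rate and each displayed quantity are lower semicontinuous; for $p=\infty$, take the supremum over finite $p$. Letting $m\to\infty$, the limit coupling has rate at most $R$ and $\|X-\hat X\|_{L^p}\le b$.

**Lower bound.** Suppose $\|X-Y\|\le\varepsilon$ almost surely. Anderson's inequality gives $\Pr(\|X-y\|\le\varepsilon)\le\Pr(\|X\|\le\varepsilon)$ for every $y$. By data processing,
$$
I(X;Y)\ge-\log\,(p_X\otimes p_Y)\{\|x-y\|\le\varepsilon\}\ge\varphi(\varepsilon).
$$

**Quantizers.** Let $Z$ be $X$ conditioned on $\|X\|\le\varepsilon$. We obtain a test channel with rate at most $\varphi(\varepsilon)$ and error at most $\sqrt e\,\varepsilon$. The strong functional representation lemma [23] gives a variable $U$, independent of $X$, and a map $g$ with $\hat X=g(X,U)$ and
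$$
H(\hat X|U)\le I(X;\hat X)+\log(1+I(X;\hat X))+4,
$$
where $H$ here denotes Shannon entropy. For almost every $u$, the quantizer $g(\cdot,u)$ meets the error bound almost surely. At least one such $u$ also meets the entropy bound. ∎
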